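# A sharp lower bound on the degree variance of W-graphs, and the limits of testing with an unknown graphon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree variance test is usually calibrated under one specified random graph model. We determine how far its null hypothesis can be enlarged. Let $\bar D$ be the mean degree of a graph with $n$ nodes, and $T$ the ratio of its degree variance to the binomial variance. We prove that, on the event $1\le \bar D\le (n-1)/2$ and at every level below $1/2$, the lower tail of $T$ is asymptotically bounded by that of $\chi^2_r/r$, where $r=(n-\bar D)/(\bar D+3)$. The bound is uniform over all graphons, which may depend on $n$. Unions of cliques attain it at the densities $1/k$, and at vanishing densities with mean degree above and bounded away from one. This gives a goodness-of-fit test for the whole class of $W$-graphs from a single network. We then test whether a graphon has constant expected degrees. When the mean degree diverges and is $o(n)$, and the alternatives have expected degrees at most a constant multiple of their mean, the recalibrated degree variance test is asymptotically minimax among all tests, with the exact constant, for every target power above $1/2$.

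**Keywords:** degree variance; goodness-of-fit; graphon; minimax test; $W$-graph.

## 1 Introduction

The degrees are often the first thing examined in an observed network, and their variance has served as an index of heterogeneity since Snijders (1981). Ouadah, Robin and Latouche (2015), hereafter ORL, built goodness-of-fit tests on this index for independent and for exchangeable models. In the exchangeable case, their test requires the null graphon to be given. For sparse graphs it also requires a moment condition and a density of order at least $n^{-2/3}$. They leave the case of an unknown graphon open.

ORL also observe, in their Remark 4, that latent variables add variability to the degrees. We ask how much variability is forced on every graphon, and what can still be tested when the graphon is not specified.

We use the following notation. The graph is simple and undirected, with $n$ nodes, adjacency matrix $Y$, degrees $D_i$, mean degree $\bar D$ and density $\hat p=\bar D/(n-1)$. We set
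$$
V=\frac1n\sum_i(D_i-\bar D)^2,\qquad T=\frac{V}{\bar D(1-\hat p)},\qquad D_*=\min(\bar D,\,n-1-\bar D),\qquad \hat r=\frac{n-D_*}{D_*+3},
$$
with $T=1$ for the empty and complete graphs. These four quantities are unchanged when the graph is replaced by its complement. For real $r>0$, $q_\alpha(r)$ is the $\alpha$-quantile of $\chi^2_r/r$, the Gamma law with shape $r/2$ and mean one. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians, with quantiles $z_\alpha$.

Under the independent model $HER(\mathbf p)$, the $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}$. Under the $W$-graph model $EG(\Phi)$, they are independent with means $\Phi(U_i,U_j)$, given i.i.d. uniform variables $U_i$. A graphon is any symmetric measurable $\Phi:[0,1]^2\to[0,1]$, and it may depend on $n$. A test has asymptotic level $\alpha$ if the supremum of its rejection probability over the null hypothesis has upper limit at most $\alpha$.

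Our main result is that, for $0<\alpha<1/2$,
$$
\sup_\Phi\ \mathbb P_\Phi\big(D_*\ge1,\ T\le q_\alpha(\hat r)\big)\longrightarrow\alpha .
$$
Under the Erdős–Rényi model with diverging mean degree, $T$ fluctuates like $\chi^2_n/n$. Allowing every graphon thus reduces the number of degrees of freedom from $n$ to $\hat r$. We also give two lower bounds showing that tests which use the whole graph cannot avoid this loss.

Earlier work concerns specified models. Hagberg (2000) proposed a Gamma approximation for $V$ under the Erdős–Rényi model, and Brune et al. (2023) give asymptotic and bootstrap tests of that null. Delmas et al. (2021) and Lunde and Lahiri (2026) prove central limit theorems for the degree distribution of $W$-graphs. The closest works are Hladký et al. (2021) and Bhattacharya et al. (2023), who show that subgraph counts of a fixed dense graphon can have weighted chi-square limits. In the same setting, Chatterjee et al. (2024) derive a bootstrap and a test of regularity.

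It is also classical that a mixture of binomial laws is overdispersed. That is a statement about moments, and it does not bound the lower tail of $T$. We know of no earlier sharp bound on this tail that is uniform over all graphons.

The paper is organized as follows. Section 2 treats independent models, for comparison. Section 3 treats exchangeable models: we decompose the statistic in Section 3.1, study sparse graphs in Section 3.2 and prove the main result in Section 3.3. The tests and the bounds on their power are in Section 3.4. Two technical lemmas are proved in the Appendix.

## 2 Independent random graph models

Independence alone forces little variability.

**Proposition 1.** *Consider $HER(\mathbf p)$ with all $p_{ij}\le\gamma$ and $m=\sum_{i\ne j}p_{ij}\to\infty$. For every $\eta>0$, we have $V\ge(1-\gamma-\eta)\bar D$ with probability tending to one. If $\mathbf p$ is $\gamma$ times the adjacency matrix of a regular graph, then $V/\bar D\to1-\gamma$ in probability.*

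*Proof.* Put $\mu_i=\mathbb ED_i$, $X_i=D_i-\mu_i$, $a_i=\mu_i-m/n$ and $A=\sum_i a_i^2$. Then
$$nV=A+2\sum_i a_iX_i+\sum_i X_i^2-n\bar X^2 .$$
Expanding in the independent centered edges gives
$$
\operatorname{Var}\sum_i a_iX_i\le2\sum_i a_i^2\mu_i\le2A\Big(\frac mn+\sqrt A\Big),\qquad
\operatorname{Var}\sum_i X_i^2\le2m+2\sum_i\mu_i^2=2m+2A+\frac{2m^2}n,
$$
and $\mathbb E\,n\bar X^2\le2m/n$. Hence $nV=A+\sum_{i\neq j}p_{ij}(1-p_{ij})+o_P(A+m)$. Since $n\bar D/m\to1$ in probability, both claims follow. ∎

**Remark 1.** With $\gamma=1$, every deterministic graph is an $HER$ model. A test of level $\alpha$ for the whole independent class therefore has power at most $\alpha$ against every alternative. The whole exchangeable class, in contrast, can be refuted.

## 3 Exchangeable random graph models

### 3.1 Decomposition of the statistic

We identify kernels with operators on $L^2[0,1]$, whose norm is denoted $\|\cdot\|$. For a graphon $\Phi$, let
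$$
d(u)=\int\Phi(u,u')\,du',\qquad p=\int d,\qquad g=d-p,\qquad H(u,u')=\Phi(u,u')-p-g(u)-g(u').
$$
Thus $H=P\Phi P$, where $P$ is the projection on functions with mean zero. The relevant scales are
$$
\lambda=np,\qquad \sigma^2=n\lambda^2(2\lambda+6),\qquad M=n^3\|g\|^2,\qquad \tau=\lambda+M^{1/3}.
$$
Note that $\lambda\sqrt n\le\sigma$ and $\lambda^2\le\sigma\sqrt p$.

Write $g_i=g(U_i)$ and $B_{ij}=Y_{ij}-p-g_i-g_j$. Then $\mathbb E(B_{ij}\mid U_i,U_j)=H(U_i,U_j)$ and $\mathbb E(B_{ij}\mid U_i)=0$. So a product of $B_{ij}$'s has mean zero whenever some node occurs in only one factor. We call this the *leaf rule*. Since $\|g\|^2\le p$, the function $v(u)=\mathbb E(B_{12}^2\mid U_1=u)$ satisfies
$$
v\le(\sqrt d+\|g\|)^2\le2(d+p).\tag{1}
$$

We consider
$$
\Gamma=n\bar D(1-\hat p)(T-1),\qquad \widehat M=n^2\sum_ig_i^2,\qquad S=\sum_{i,j,k\text{ distinct}}B_{ij}B_{ik}.
$$
We have $\mathbb E\widehat M=M$ and $\mathbb ES=0$. By the leaf rule, two terms of $S$ are uncorrelated unless they form a four-cycle or use the same three nodes. With $(n)_j=n(n-1)\cdots(n-j+1)$, this gives
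$$
\mathbb ES^2=2(n)_4\operatorname{tr}H^4+2(n)_3\int v^2+4(n)_3\,\mathbb E(B_{12}^2B_{13}B_{23}).\tag{2}
$$

In the next lemma, the constant $C$ and the terms $o(\cdot)$ in (a) and (b) are uniform in $\Phi$, given $c$. The proof is in Appendix A.1.

**Lemma 1.** *Suppose that $\lambda\ge c>0$.*

*(a) $\mathbb E|\Gamma-\widehat M-S|\le Cp^{1/4}\sqrt{\sigma M}+o(\sigma+M)$.*

*(b) $\mathbb ES^2\le\sigma^2+o\big((\sigma+M)^2\big)$.*

*(c) $\|H\|_{op}\le\|\Phi\|_{op}\le\min\big(3\tau/n,\ p+3\|g\|^{1/2}\big)$.*

*(d) $\hat p/p\to1$ in probability if $\|g\|=O(p)$, and in particular if $M=O(\sigma)$.*

*(e) Let $\Xi=n^{-1/2}\sum_jH(\cdot,U_j)$. If $M=O(n^2)$, there are deterministic $a=a_n\in L^2$ such that*
$$\Gamma/n^2\ge\|a+\Xi\|^2-\|H\|_{HS}^2+o_P(1).$$
*If $g=0$, this holds with equality and $a=0$.*

### 3.2 Case of sparse graphs

**Proposition 2.** *Suppose that $\lambda\ge c>0$, $p\to0$ and $M=O(\sigma)$. Then*
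$$
\sqrt{\hat r/2}\,(T-1)=(\widehat M+S)/\sigma+o_P(1).
$$
*Every limit point $\omega^2$ of $\mathbb ES^2/\sigma^2$ is at most one, and $S/\sigma\to\mathcal N(0,\omega^2)$ in distribution along the corresponding subsequence.*

*Proof.* Whenever $p\to0$ and $\hat p/p\to1$ in probability, we have $\hat r\sim n/(\lambda+3)\to\infty$. Therefore, for each $\beta\in(0,1)$,
$$
\sqrt{\hat r/2}\,(T-1)=(1+o_P(1))\,\Gamma/\sigma,\qquad \sqrt{\hat r/2}\,\big(q_\beta(\hat r)-1\big)=z_\beta+o_P(1).\tag{3}
$$
Together with Lemma 1, this proves everything except normality.

We first remove the nodes of large expected degree. Let $I=\{d>2p\}$, $Y'_{ij}=Y_{ij}\mathbf 1\{U_i,U_j\notin I\}$ and $Y''=Y-Y'$. Both are $W$-graphs built on the same $U_i$, and we mark their quantities with primes. We have $B=B'+B''$ and
$$S-S'=\sum_{i,j,k\text{ distinct}} B''_{ij}(B_{ik}+B'_{ik}).$$
Let $B^\circ$ denote $B$ or $B'$. The count leading to (2) and the Cauchy–Schwarz inequality give
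$$
\mathbb E\Big(\sum B''_{ij}B^\circ_{ik}\Big)^2\le2n^4\|H''H^\circ\|_{HS}^2+6n^3\int v''v^\circ .
$$
On $I$ we have $d\le2g\le 2g^2/p$, so
$$\|H''\|_{HS}^2\le p''\le2\int_Id\le4\|g\|^2/p.$$
Moreover $\|H^\circ\|_{op}\le\|\Phi\|_{op}\le3\tau/n$. By (1),
$$
\int v''v^\circ\le4\int(d''+p'')(d+p)\le4\Big(5pp''+\int_Id^2\Big)\le96\|g\|^2 .
$$
Hence $\mathbb E(S-S')^2\le C(\tau^2M/\lambda+M)=o(\sigma^2)$.

We now bound the cumulants of $S'$ by a spanning tree argument, in the spirit of Féray (2018). We have $|B'_{ij}|\le2$ and $\mathbb E(|B'_{ij}|\mid U_i)\le6p$. Consider a product of at most $2\ell$ factors $B'_{ij}$ whose graph has a spanning forest with $e$ edges. Removing the leaves of the forest one at a time shows that its mean is $O(p^e)$.

The joint cumulant of $\ell$ terms of $S'$ vanishes unless their union is connected. By the leaf rule, it also vanishes unless every node occurs in at least two factors. So the union has $\nu\le2\ell$ nodes. For any partition of the $\ell$ terms, the spanning forests of the parts together connect these nodes, and so have at least $\nu-1$ edges in total. The moment–cumulant formula then bounds the joint cumulant by $C_\ell p^{\nu-1}$. For $\ell\ge3$, the $\ell$-th cumulant of $S'/\sigma$ is therefore at most, in absolute value,
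$$
C_\ell\,\sigma^{-\ell}\sum_{\nu\le2\ell}n^\nu p^{\nu-1}\le C'_\ell\,\frac{n\lambda^{2\ell-1}}{(n\lambda^3)^{\ell/2}}=C'_\ell\,p^{\ell/2-1}\to0 .
$$
The method of moments concludes the proof. ∎

### 3.3 The lower bound

An arbitrary graphon need not satisfy $M=O(\sigma)$. It may have rare hubs which dominate the moments but are usually absent from the sample. We avoid this difficulty by working with the graphon that maximizes the probability under study. The next lemma is the variational form of Zykov symmetrization, familiar in extremal graph theory (see Razborov, 2007).

**Lemma 2.** *Let $A$ be a set of graphs on $n$ nodes that is invariant under relabelling. Then $\mathbb P_\Phi(A)$ attains its maximum over all graphons, and every maximizer satisfies $\mathbb E(\widehat M\mathbf 1_A)=M\,\mathbb P_\Phi(A)$.*

*Proof.* The probability is a linear combination of homomorphism densities. These are continuous in the cut distance, for which the space of graphons is compact (Lovász and Szegedy, 2007). So a maximizer exists.

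Let $f$ be bounded with mean zero, and let $|\epsilon|$ be small. If the $U_i$ are drawn with density $1+\epsilon f$, the quantile transform shows that the graph is again a $W$-graph. Hence $\mathbb E\big[\mathbf 1_A\prod_i(1+\epsilon f(U_i))\big]$ has a local maximum at $\epsilon=0$, and $\mathbb E[\mathbf 1_A\sum_if(U_i)]=0$. Take $f=g^2-\|g\|^2$. ∎

For dense graphs we need an inequality for Gaussian quadratic forms. Extremal problems of this kind go back to Székely and Bakirov (2003). Hallman (2024) obtains the same Gamma bound in a tail region whose starting point is left as a conjecture. We need it up to the median, and prove this in Appendix A.2.

**Lemma 3.** *Let $r>0$ and $0<\alpha\le1/2$. Then $q_\alpha(r)<1$. If $0\le w_k\le1/r$ and $\sum_kw_k\le1$, then*
$$
\mathbb P\Big(1+\sum_kw_k(Z_k^2-1)<q_\alpha(r)\Big)\le\alpha .
$$

Let $\Psi_k$ be the block model with $k$ equally likely blocks, connection probability one within blocks and zero between them. Its samples are disjoint unions of cliques.

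**Theorem 1.** *Let $0<\alpha<1/2$ and $A_\alpha=\{D_*\ge1,\ T\le q_\alpha(\hat r)\}$. Then*
$$
\lim_{n\to\infty}\ \sup_\Phi\ \mathbb P_\Phi(A_\alpha)=\alpha,
$$
*where the supremum is over all graphons. Moreover, $\mathbb P_{\Psi_{k_n}}(A_\alpha)\to\alpha$ for all integers $k_n\ge2$ with $\liminf n/k_n>1$.*

*Proof.* We begin with the upper bound. Let $\Phi=\Phi_n$ be a maximizer, and suppose that $\mathbb P_\Phi(A_\alpha)$ converges along a subsequence to a limit larger than $\alpha$. By complementation we may assume that $p\le1/2$. Since $\bar D\ge1$ on $A_\alpha$, we have $\lambda\ge\mathbb E\bar D\ge\alpha$ for large $n$.

On $A_\alpha$ we have $\Gamma\le0$, because $q_\alpha<1$. Lemmas 2 and 1 give
$$
\alpha M\le\mathbb E(\widehat M\mathbf 1_{A_\alpha})\le\mathbb E|\Gamma-\widehat M|\le\sigma+C\sqrt{\sigma M}+o(\sigma+M).
$$
It follows that $M=O(\sigma)$. We pass to a further subsequence along which $p\to p_0$.

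*Case $p_0=0$.* We may assume that $\mathbb ES^2/\sigma^2\to\omega^2$. Since $\widehat M\ge0$, Proposition 2 and (3) give
$$\limsup\mathbb P_\Phi(A_\alpha)\le\mathbb P(\omega Z\le z_\alpha).$$
The right side is at most $\alpha$, because $0\le\omega\le1$ and $z_\alpha<0$. This is a contradiction.

*Case $p_0>0$.* Now $M=O(n^2)$, $\|g\|\to0$, $\Gamma=O_P(n^2)$, and $\hat r\to r_0=(1-p_0)/p_0$ in probability. By Lemma 1(d) and (e),
$$
T\ge Q(\Xi)+o_P(1),\qquad\text{where}\quad Q(x)=1+\frac{\|a+x\|^2-\|H\|_{HS}^2}{p(1-p)}.
$$
Fix $\beta\in(\alpha,1/2)$. Choose $r<r_0$ and $t_1,t_2$ such that $q_\alpha(r_0)<t_1<t_2<q_\beta(r)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,t_1]$ and to zero on $[t_2,\infty)$. The function $\varphi\circ Q$ vanishes outside a ball of bounded radius centered at $-a$. Its third derivative on $L^2$ is therefore bounded uniformly in $n$.

Let $(\mu_k,e_k)$ be the eigenpairs of $H$, and put $G=\sum_k\mu_kZ_ke_k$. The vectors $H(\cdot,U_j)$ are i.i.d., centered and bounded, and have the same covariance as $G$. Replace them one at a time by independent copies of $G$, as in Lindeberg's method. By Taylor's formula, each replacement changes the expectation of $\varphi\circ Q$ by $O(n^{-3/2})$. Hence
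$$
\mathbb P_\Phi(A_\alpha)\le\mathbb E\varphi(Q(\Xi))+o(1)\le\mathbb P(Q(G)\le t_2)+o(1).
$$
By Anderson's (1955) inequality, $\mathbb P(\|a+G\|\le y)\le\mathbb P(\|G\|\le y)$ for all $y$. So the last probability is at most
$$
\mathbb P\Big(1+\sum_kw_k(Z_k^2-1)\le t_2\Big),\qquad w_k=\frac{\mu_k^2}{p(1-p)} .
$$
We have $\sum_kw_k\le1$, because $\|H\|_{HS}^2\le\mathbb EB_{12}^2\le p(1-p)$. By Lemma 1(c), $\max_kw_k\le1/r_0+o(1)\le1/r$ for large $n$. Lemma 3 gives $\limsup\mathbb P_\Phi(A_\alpha)\le\beta$. Letting $\beta\downarrow\alpha$ yields a contradiction.

We now turn to $\Psi_k$. Here $g=0$ and $p=1/k$, and the only nonzero eigenvalue of $H$ is $1/k$, with multiplicity $k-1$. By Lemma 1(d), $D_*\ge1$ with probability tending to one. Passing to subsequences, it suffices to treat fixed $k$ and $k\to\infty$.

For fixed $k$, Lemma 1(e) and the central limit theorem give $T\to\chi^2_{k-1}/(k-1)$ in distribution, while $\hat r\to k-1$. For $k\to\infty$, we use
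$$
\operatorname{tr}H^4=p^3(1-p),\qquad v=p(1-p),\qquad \mathbb E(B_{12}^2B_{13}B_{23})=p^2(1-p)(1-2p).
$$
Then (2) gives $\mathbb ES^2\sim\sigma^2$, and Proposition 2 gives
$$
\sqrt{\hat r/2}\,(T-1)\to\mathcal N(0,1)\quad\text{under }\Psi_k,\text{ whenever } k\to\infty\text{ and } k\le n.\tag{4}
$$
In both cases $\mathbb P_{\Psi_k}(A_\alpha)\to\alpha$. ∎

**Remark 2.** At a fixed density other than $1/k$ or $1-1/k$, the bound holds but we do not claim that it is attained.

**Remark 3.** Take $\Phi=\Phi^0=\Psi_k$ with $k\ge2$ fixed. The degree mean square of ORL is then $W_{\Phi^0}=V+O_P(1)$, and $W_{\Phi^0}/n\to k^{-2}\chi^2_{k-1}$. Their Theorem 4 on asymptotic normality thus needs a nondegeneracy condition. This is the degeneracy described by Bhattacharya et al. (2023).

### 3.4 Test and power

#### Testing the whole class of W-graphs

**Corollary 1.** *Let $0<\alpha<1/2$, and let the null hypothesis be that the graph follows $EG(\Phi)$ for some $\Phi$.*

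*(i) The test which rejects on $A_\alpha$ has asymptotic level $\alpha$. It rejects every regular graph that is neither empty nor complete. Its power tends to one if $\mathbb P(D_*\ge1)\to1$ and, in probability, $D_*/n\to0$ and $(1-T)\sqrt{n/D_*}\to\infty$.*

*(ii) Let $\alpha<\beta<1/2$, and let $k_n$ be as in Theorem 1. There are laws $\mathbb Q_n$, invariant under relabelling, with $\mathbb Q_n(A_\beta)=1$ and $k_n\hat p\to1$ in probability, against which every test of asymptotic level $\alpha$ has power at most $\alpha/\beta+o(1)$.*

*Proof.* Part (i) follows from Theorem 1 and from $\sqrt{r/2}\,(q_\alpha(r)-1)\to z_\alpha$ as $r\to\infty$. For (ii), take $\mathbb Q_n=\mathbb P_{\Psi_{k_n}}(\,\cdot\mid A_\beta)$. By Theorem 1, its density with respect to $\mathbb P_{\Psi_{k_n}}$ is at most $1/\beta+o(1)$. ∎

So no valid test, even one that uses the whole graph, can reliably detect underdispersion at a higher quantile than $q_\alpha(\hat r)$.

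#### Testing for degree heterogeneity

Large values of $V$ are usually read as evidence that the nodes have different expected degrees. The null hypothesis that matches this reading is that $d$ is constant, with $\Phi$ otherwise arbitrary.

The Erdős–Rényi calibration is not valid for this hypothesis. When $k\to\infty$ and $n/k\to\infty$, the degree variance test of ORL has critical value $1+O_P(n^{-1/2})$ for $T$. By (4), it rejects $\Psi_k$ with probability tending to $1/2$.

Fix $\Lambda>1$ and a sequence $\lambda_n$. Among the graphons with $\lambda_n/2\le np\le2\lambda_n$, consider
$$
\mathcal H_0:\ d\equiv p,\qquad\qquad \mathcal H_1(h):\ d\le\Lambda p\ \text{ and }\ \operatorname{Var}d(U_1)\ge h\,\frac{\sqrt2\,p^{3/2}}{n}.
$$
The bound on $d$ excludes heterogeneity carried by nodes too rare to be sampled.

**Theorem 2.** *Let $0<\alpha<1/2$ and $1\le\lambda_n=o(n)$.*

*(i) The supremum over $\mathcal H_0$ of $\mathbb P_\Phi(T>q_{1-\alpha}(\hat r))$ tends to $\alpha$.*

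*(ii) For every $h>0$ and every test of asymptotic level $\alpha$ on $\mathcal H_0$, which may use the whole graph,*
$$
\limsup_n\ \inf_{\Phi\in\mathcal H_1(h)}\mathbb P_\Phi(\text{reject})\le\mathbb P(Z\le h-z_{1-\alpha}).
$$

*(iii) If $\lambda_n\to\infty$ and $h>z_{1-\alpha}$, the test in (i) attains this bound: the infimum of its power over $\mathcal H_1(h)$ tends to $\mathbb P(Z\le h-z_{1-\alpha})$.*

*Proof.* Put $k=\lfloor n/\lambda_n\rfloor$, so that $\Psi_k\in\mathcal H_0$ for large $n$.

(i) Under $\mathcal H_0$ we have $M=0$. By Proposition 2 and (3), every limit point of the rejection probability is at most $\mathbb P(\omega Z\ge z_{1-\alpha})\le\alpha$. By (4), $\Psi_k$ attains $\alpha$.

(ii) We reduce to testing uniformity of a multinomial law, and use the classical random sign perturbation for that problem (see Ermakov, 1997; Paninski, 2008).

Fix $h_1>h$ and let $\varepsilon^2=h_1\sqrt{2k}/n$, which tends to zero. Draw independent uniform signs $s_1,\dots,s_k$. Let $\Phi_s$ be the union of $k$ cliques with block probabilities proportional to $1+\varepsilon s_j$. Its degree function takes the two values $(1\pm\varepsilon)/\{k(1+\varepsilon\bar s)\}$.

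With probability tending to one, $|\bar s|\le k^{-1/4}$, and then each value is taken on a set of measure $1/2+o(1)$. In that case
$$p\sim1/k,\qquad \operatorname{Var}d(U_1)\sim\varepsilon^2/k^2\sim h_1\sqrt2\,p^{3/2}/n,$$
so $\Phi_s\in\mathcal H_1(h)$ for large $n$.

Fix $\eta>0$ and put $\ell=(1+\eta)n/k\ge1$. Suppose that we observe independent Poisson counts $N_1,\dots,N_k$, with means $\ell$ under the null and $\ell(1+\varepsilon s_j)$ under the alternative. Their total exceeds $n$ with probability tending to one. Choose $n$ of the counted points at random, in random order, and join those from the same cell. This produces $EG(\Psi_k)$ under the null and $EG(\Phi_s)$ under the alternative. It therefore suffices to bound the average power of tests based on the counts.

The likelihood ratio, averaged over $s$, is $\prod_j(1+\xi_j)$, where
$$
1+\xi_j=\tfrac12\big\{e^{-\ell\varepsilon}(1+\varepsilon)^{N_j}+e^{\ell\varepsilon}(1-\varepsilon)^{N_j}\big\}.
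$$
Put $x=\ell\varepsilon^2$ and $h_2=(1+\eta)h_1$, so that $kx^2/2=h_2^2$. Let $\xi_j^0=\frac{\varepsilon^2}2\{(N_j-\ell)^2-N_j\}$. Under the null, $\xi_j$ and $\xi_j^0$ are centered, and Poisson moments give
$$
\mathbb E\xi_j^2=\cosh x-1,\qquad \mathbb E\xi_j\xi_j^0=\mathbb E(\xi_j^0)^2=x^2/2,\qquad\mathbb E(\xi_j^0)^4=O(x^4).
$$
Thus $\sum_j\mathbb E(\xi_j-\xi_j^0)^2$ and $\sum_j\mathbb E(\xi^0_j)^4$ are $O(1/k)$. It follows that $\sum_j\xi_j\to\mathcal N(0,h_2^2)$ in distribution, and that $\sum_j\xi_j^2\to h_2^2$ and $\max_j|\xi_j|\to0$ in probability.

The log-likelihood ratio therefore converges to $\mathcal N(-h_2^2/2,h_2^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\mathbb P(Z\le h_2-z_{1-\alpha})$. Let $\eta\downarrow0$ and $h_1\downarrow h$.

(iii) Take any sequence in $\mathcal H_1(h)$. Since $\lambda\to\infty$, we have $M\ge(h+o(1))\sigma$. Since $|g|\le\Lambda p$, Lemma 1(d) shows that (3) holds, and
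$$\operatorname{Var}\widehat M\le n^5\int g^4\le\Lambda^2\lambda^2M=o(M^2).$$
We argue along subsequences. If $M/\sigma\to\infty$, Lemma 1(a) and (b) give $\Gamma/M\to1$ in probability, and the power tends to one.

If $M/\sigma\to h'\in[h,\infty)$, Proposition 2 gives $\sqrt{\hat r/2}\,(T-1)\to h'+\omega Z$ with $0\le\omega\le1$. As $h>z_{1-\alpha}$, the limiting power is at least $\mathbb P(Z\le h-z_{1-\alpha})$. Parts (i) and (ii) give the reverse inequality for the infimum. ∎

#### Illustration

ORL reject the Erdős–Rényi model for the CKM network of physicians. They report $n=219$, a density of $0.015$ and a degree mean square of $3.9$, which is an upper bound for $V$. These rounded values give $T\le1.3$ and $\hat r\approx34$, whereas $q_{0.95}(34)\approx1.43$. At the asymptotic 5% level, the degree variance of this network is thus compatible with a graphon in which all nodes have the same expected degree.

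## A Appendix

### A.1 Proof of Lemma 1

Since $\lambda\ge c$, we have $\sigma\to\infty$ uniformly in $\Phi$.

*Part (c).* For $\eta>0$, let $I=\{g>\eta\}$. By Schur's test, the restriction of $\Phi$ to $I^c\times I^c$ has operator norm at most $p+\eta$. The rest of $\Phi$ has squared Hilbert–Schmidt norm at most $2\int_Id\le2(p+\eta)\|g\|^2/\eta^2$. So
$$
\|\Phi\|_{op}\le p+\eta+\sqrt{2(p+\eta)}\,\|g\|/\eta .
$$
The two bounds follow by taking $\eta=p+\|g\|^{2/3}$ and $\eta=\|g\|^{1/2}$, or $\eta\downarrow0$ if $g=0$.

*Part (b).* We use $H=P\Phi P$, and then delete one edge of the four-cycle:
$$
\operatorname{tr}H^4\le\operatorname{tr}\Phi^4\le\langle d,\Phi d\rangle=p^3+2p\|g\|^2+\langle g,\Phi g\rangle .
$$
By (c), $n^4\operatorname{tr}H^4\le n\lambda^3+5\tau M$. By (1), $v\le d+3\|g\|$, so $\|v\|\le p+4\|g\|$. By the Cauchy–Schwarz inequality, the last expectation in (2) is at most $\int v^2$. Hence
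$$
\mathbb ES^2\le2n\lambda^3+10\tau M+6\big(\lambda\sqrt n+4\sqrt M\big)^2=\sigma^2+o\big((\sigma+M)^2\big).
$$

*Part (d).* Let $R_i=\sum_{j\ne i}B_{ij}$, and let $\bar g$ and $\bar R$ denote averages over the nodes. The $B_{ij}$, $i<j$, are uncorrelated, with variance at most $p$. So
$$
\mathbb E\,n^3\bar g^2=M/n,\qquad\mathbb E\,n\bar R^2\le2\lambda.\tag{5}
$$
The first claim follows from $\hat p-p=2\bar g+\bar R/(n-1)$. If $M=O(\sigma)$, then $\|g\|^2/p^2=M/(n\lambda^2)\to0$.

*Part (a).* We have
$$
D_i-\bar D=(n-2)(g_i-\bar g)+R_i-\bar R,\qquad Y_{ij}-\hat p=(g_i-\bar g)+(g_j-\bar g)+B_{ij}-\frac{\bar R}{n-1}.
$$
Substituting in $\Gamma=\sum_i(D_i-\bar D)^2-\sum_{i\ne j}(Y_{ij}-\hat p)^2$ gives the identity
$$
\Gamma=(n-2)(n-4)\sum_i(g_i-\bar g)^2+2(n-4)\sum_i(g_i-\bar g)R_i+S-\frac{n(n-2)}{n-1}\bar R^2 .
$$
Put $L(f)=n\sum_if(U_i)R_i$. By (5),
$$
\Gamma=\widehat M+S+2(1-4/n)L(g)+\mathcal E,\qquad\mathbb E|\mathcal E|\le C(\lambda+M/n).\tag{6}
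$$

For bounded $f$, let $X_{ij}=f(U_i)B_{ij}-Hf(U_j)$. This variable is centered given $U_i$, and also given $U_j$. Therefore
$$
L(f)=n(n-1)\sum_jHf(U_j)+n\sum_{i\ne j}X_{ij},\qquad\mathbb E\Big(\sum_{i\neq j}X_{ij}\Big)^2\le2n^2\int f^2v,\tag{7}
$$
and the two sums are orthogonal.

For $\theta>0$, let $f_\theta=g\mathbf 1\{n|g|\le\theta\}$. By (1), $nv\le4\lambda+2n|g|$. Since $\mathbb E(R_i^2\mid U_i)\le nv(U_i)$,
$$
\mathbb E|L(g-f_\theta)|\le n^2\int_{n|g|>\theta}|g|\sqrt{4\lambda+2n|g|}\le M\,\frac{\sqrt{4\lambda+2\theta}}{\theta}.\tag{8}
$$
Take $\theta=\tau$. Then (8) is at most $\sqrt6\,M^{5/6}$, while (7) and (c) give $\mathbb EL(f_\tau)^2\le9\tau^2M+12\tau M$. As $\tau\ge c$, we obtain
$$\mathbb E|L(g)|\le C(\lambda\sqrt M+M^{5/6}).$$
We conclude with (6) and $\lambda\le p^{1/4}\sqrt\sigma$.

*Part (e).* Here $\|g\|^2=O(1/n)$. Take $f=f_\theta$ with $\theta=n^{3/4}$, and $a=\sqrt nf$. Since $\operatorname{Var}\sum_if(U_i)^2\le\sqrt n\|g\|^2\to0$, we have
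$$\widehat M/n^2\ge\|a\|^2+o_P(1).$$
By (7) and (8),
$$L(g)/n^2=\langle a,\Xi\rangle+o_P(1).$$
Finally, let $K(u,u')=\langle H(\cdot,u),H(\cdot,u')\rangle$. The bounded variable $B_{ij}B_{ik}-K(U_j,U_k)$ is centered given the latent variables and the edge of any two of its three nodes. Its sum over all triples thus has variance $O(n^3)$, and
$$
S/n^2=\frac1n\sum_{j\ne k}K(U_j,U_k)+o_P(1)=\|\Xi\|^2-\|H\|_{HS}^2+o_P(1).
$$
Inserting these three estimates in (6) proves the claim. When $g=0$, the only inequality used is an equality. ∎

### A.2 Proof of Lemma 3

*Step 1: one Gamma variable.* Let $\gamma_\nu$ be a Gamma variable with shape $\nu$ and scale one. Write $F_\nu$, $f_\nu$ and $m_\alpha(\nu)$ for its distribution function, density and $\alpha$-quantile. Berg and Pedersen (2006) proved that $m_{1/2}'(\nu)<1$ for all $\nu>0$. We extend this to all $\alpha\le1/2$; compare Saunders and Moran (1978).

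With $J=-\partial_\nu F_\nu-f_\nu$, we have $m_\alpha'(\nu)-1=J(m_\alpha)/f_\nu(m_\alpha)$. Moreover $J(\infty)=0$ and
$$
J'(x)=f_\nu(x)\big\{\mathbb E\log\gamma_\nu+1-\log x-(\nu-1)/x\big\}.
$$
If $\nu\le1$, the expression in braces decreases from $+\infty$ to $-\infty$, so $J$ increases and then decreases to zero. If $\nu>1$, the expression is unimodal and tends to $-\infty$ at both ends, and $J(0)=0$. Then $J$ decreases, increases and decreases to zero.

In both cases $\{J<0\}$ is an interval starting at zero. It contains the median, by the result just quoted. So $m_\alpha(\nu)-\nu$ is strictly decreasing, and it tends to zero as $\nu\to0$.

Put $b=2/r$. For $0\le\nu\le r/2$, the $\alpha$-quantile of $1+b(\gamma_\nu-\nu)$ thus decreases strictly from $1$ to $q_\alpha(r)$. This proves that $q_\alpha(r)<1$ and that
$$
\mathbb P\big(1+b(\gamma_\nu-\nu)\le q_\alpha(r)\big)\le\alpha,\qquad0\le\nu\le r/2.\tag{9}
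$$

*Step 2: reduction to (9).* By the portmanteau theorem, we may assume that there are finitely many weights. Let $0=a_0<a_1<\dots<a_m=b$ contain all the numbers $2w_k$. For a probability vector $\kappa=(\kappa_0,\dots,\kappa_m)$, let
$$X_\kappa=\kappa_0+\sum_{j\ge1}a_j\gamma_{\kappa_j/a_j},$$
with independent terms. The variable $X=1+\sum_kw_k(Z_k^2-1)$ has this form.

Fix $x\in\mathbb R$ and $\epsilon>0$. Let $\kappa$ maximize $F(\kappa)=\mathbb P(X_\kappa+\epsilon Z\le x)$, and let $\rho$ be the density of $X_\kappa+\epsilon Z$. This law is self-decomposable, hence unimodal (Yamazato, 1978).

Let $\zeta$ be the product of a uniform variable on $[0,1]$ and an independent standard exponential variable. The characteristic function of $X_\kappa+\epsilon Z$ is
$$
y\mapsto\exp\Big(-\epsilon^2y^2/2+iy\sum_j\kappa_j\,\mathbb Ee^{iya_j\zeta}\Big).
$$
By Fourier inversion, $\partial F/\partial\kappa_j=-\psi(a_j)$, where $\psi(a)=\mathbb E\rho(x-a\zeta)$. So $\kappa_j>0$ is possible only if $a_j$ minimizes $\psi$ among $a_0,\dots,a_m$.

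We claim that
$$\psi(a)>\min\{\psi(0),\psi(b)\}\qquad\text{for }0<a<b.$$
The function $y\mapsto\rho(x-e^y)$ is bounded and quasi-concave, and $\log\zeta$ has a log-concave density. Convolution with a log-concave density preserves unimodality (Ibragimov, 1956). Apply this to the restriction of the function to $[-R,R]$ and let $R\to\infty$. We find that $\psi$ is quasi-concave on $(0,\infty)$, and by continuity on $[0,\infty)$.

Moreover,
$$
(a\psi(a))'=a^{-1}\int_0^\infty\rho(x-y)e^{-y/a}\,dy,
$$
so $\psi$ is analytic on $(0,\infty)$. It is positive and tends to zero at infinity, so it is constant on no interval. Together with quasi-concavity, this proves the claim.

The maximizer $\kappa$ therefore charges only $a_0$ and $a_m$, which is the case covered by (9). Taking $x=q_\alpha(r)-\delta$ with $\delta>0$, we obtain
$$
\mathbb P\big(X\le q_\alpha(r)-2\delta\big)\le\max_\kappa F(\kappa)+\mathbb P(\epsilon Z>\delta)\le\alpha+2\,\mathbb P(\epsilon Z>\delta).
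$$
Let $\epsilon\downarrow0$ and then $\delta\downarrow0$. ∎
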